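# Flattening Beyond Roots: When Paired Interventions Can Certify a Latent Causal Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Kishan showed that a latent causal model intervened on only at its roots has the same pre/post law as an edgeless model, and that intervening on a child can remove the coincidence. We ask whether finitely many pairs can certify that it has been removed.

Without a further restriction they cannot. For every smooth invertible model and every family of targets, a test that is valid for edgeless Gaussian models with diffeomorphic mixing has power at most its level, at every sample size. This includes the designs known to identify the whole model.

We then determine when a restriction on the interventions, with none on the mixing, restores testability. If the targets partition the variables, we give a necessary and sufficient condition for every mixing-invariant class of edgeless models, in terms of one function per target. For an arbitrary design, bounded intervention strength makes some regular model distinguishable from the edgeless ones exactly when the proper targets cover all variables. One isolated, untargeted variable can make an edge untestable even though both its endpoints are intervened on.

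## 1 Introduction

In paired causal representation learning, a unit is observed before and after a perfect intervention, through an unknown diffeomorphism of its latent variables. The law of the pair identifies the latent model when all atomic interventions occur [2]. Under an additional faithfulness condition, $\lceil\log_2(n+1)\rceil$ grouped regimes suffice [6].

Kishan [9] found an obstruction for poorer designs. When only roots are targeted, the mechanisms can be absorbed into the mixing map, leaving an edgeless, or *flat*, model. This refutes the quotient theorem of Li et al. [11]. Two of the repairs proposed in [9] are to intervene on non-roots and to report only the orbit of the paired law under diffeomorphisms.

Both repairs concern exact equality of laws. A sample must separate the true law from an entire orbit, and orbits need not be closed. We therefore ask which causal models lie in the *closure* of the flat orbits. The answer has four parts.

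- **Closure decides testability.** For a null hypothesis that leaves the mixing free, no measurable test has power against a model in its weak closure. A single test is consistent against all other models (Theorem 3.2).
- **Every model flattens in the limit, for every design** (Theorem 4.1). A valid confidence set for the graph must therefore retain each DAG with probability at least its coverage.
- **Partition designs have an exact criterion.** It is expressed through an overlap profile (Theorem 6.1). Its necessity comes from an observable inequality that holds for every mixing map.
- **Arbitrary designs obey a dichotomy.** Bounded intervention strength makes flatness refutable by a regular model exactly when the proper targets cover the variables (Theorem 7.1).

We treat scalar variables with invertible mechanisms, and the regime of each pair is recorded. The negative results hold a fortiori when it is hidden.

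## 2 Setup and the testing problem

### 2.1 Paired models in noise coordinates

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\Omega=(0,1)^n$. Fix a *design* $\mathcal I=\{S_1,\dots,S_k\}$ of distinct nonempty targets. The random target $I$ takes each value with a fixed positive probability. Adding the empty target changes none of the results. We write $\Phi$ for the standard normal distribution function.

A *model* $\theta$ has a DAG $G$, noise $E$ uniform on $\Omega$ and independent of $I$, and equations
$$Z_i=f_i(Z_{\mathrm{pa}(i)},E_i).$$
Each $f_i$ is smooth and depends on every parent. In its last argument it is an increasing diffeomorphism $(0,1)\to\mathbb R$. The solution map $s:\Omega\to\mathbb R^n$ is then a diffeomorphism.

Given $I=S$, each $i\in S$ is reset independently from a smooth positive density $q_i^S$. The other variables are recomputed with their old noise, giving $\widetilde Z$. We observe
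$$(I,X,\widetilde X)=(I,g(Z),g(\widetilde Z)),$$
where $g$ is a smooth diffeomorphism of $\mathbb R^n$. The law of this triple is $P_\theta$, and $\mathbb P_S$ denotes probability given $I=S$.

Call $\Gamma_\theta=g\circ s$ the *chart*, and put $\widetilde E=s^{-1}(\widetilde Z)$. As in [2, 6], under target $S$ we have $\widetilde E_{S^c}=E_{S^c}$. By a triangular change of variables, $\widetilde E_S$ given $E$ has density $\rho_S(\cdot\mid E_{S^c})$, where
$$\rho_S(e_S\mid e_{S^c})=\prod_{i\in S}\rho_{S,i}(e),\qquad \rho_{S,i}(e)=q_i^S(s_i(e))\,\partial_is_i(e).\tag{1}$$
The factor $\rho_{S,i}$ is a probability density in $e_i$ and otherwise depends only on coordinates of ancestors of $i$. In a flat model, $\rho_S(u\mid v)$ does not depend on $v$.

### 2.2 Orbits, closures and tests

The *orbit* $\mathcal O(F)$ of a model $F$ consists of the models obtained by changing its mixing map. Equivalently, its chart is replaced by any diffeomorphism $\Omega\to\mathbb R^n$. A nonempty class $\mathcal N$ is *invariant* if it is a union of orbits. We write $\theta\in\overline{\mathcal N}$ if $P_\theta$ is a weak limit of laws $P_F$ with $F\in\mathcal N$.

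A test is a measurable $[0,1]$-valued function $\varphi$ of $N$ independent observations. We call $\theta$ *indistinguishable from* $\mathcal N$ if
$$\mathbb E_\theta\varphi\le\sup_{F\in\mathcal N}\mathbb E_F\varphi\qquad\text{for every }N\text{ and every }\varphi.$$

### 2.3 Strength and overlap

The *strength* of a model is $\max_S\int_\Omega\rho_S\log\rho_S$. This is the largest Kullback–Leibler divergence of a post-intervention law from the observational law. Let $\mathcal F_K$ be the class of flat models of strength at most $K$. Since $x\log x\ge-1$, strength at most $K$ implies
$$\int_\Omega(\rho_S-t)_+\le\frac{K+1}{\log t}\qquad(t>1).\tag{2}$$

The *overlap profile* of a target is
$$\Lambda_S^\theta(t)=\int_{(0,1)^S}\min\{t,\kappa_S(u)\}\,du,\qquad \kappa_S(u)=\inf_v\rho_S(u\mid v),\qquad t\ge0.\tag{3}$$
It is $1$-Lipschitz in $t$ and at most $1$. Strength and profile are constant on orbits.

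For a flat model, $\Lambda_S(1)$ is one minus the total variation distance between the pre- and post-intervention laws. By (2),
$$\Lambda_S^F(t)\ge1-\frac{K+1}{\log t}\qquad(F\in\mathcal F_K,\ t>1).\tag{4}$$

## 3 Orbit closure decides testability

We first show that, on a finite sample, diffeomorphic mixing can imitate a randomized and noninjective map.

A *tag pair* $(\xi,\widetilde\xi)$ is defined as follows. Given $I=S$, the vector $\xi$ is uniform on $\Omega$, $\widetilde\xi_{S^c}=\xi_{S^c}$, and $\widetilde\xi_S$ is a fresh uniform vector. Tag pairs are independent of everything else given $I$.

Let $(W,\widetilde W)$ be the noise pair of a model $F$. A *readout* is any Borel map $h:\Omega\times\Omega\to\Omega$, and $hF$ denotes the law of
$$\big(I,\ h(W,\xi),\ h(\widetilde W,\widetilde\xi)\big).$$
Write $[e]_m=\lfloor me\rfloor$ coordinatewise. Let $d_m(hF,\theta)$ be the total variation distance between $hF$ and the law of $(I,E,\widetilde E)$ under $\theta$, after $[\cdot]_m$ is applied to both states.

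**Lemma 3.1 (Transfer).** *For each model $\theta$ there are numbers $\delta_m\to0$ such that, for all models $F$, readouts $h$ and tests $\varphi$ on $N$ observations,*
$$\mathbb E_\theta\varphi\le\sup_{F'\in\mathcal O(F)}\mathbb E_{F'}\varphi+N\big(d_m(hF,\theta)+\delta_m\big).$$

*Proof.* Use $\Gamma_\theta$ to identify the observation space with $\Omega$. Members of $\mathcal O(F)$ then correspond to diffeomorphisms of $\Omega$ applied to $W$ and $\widetilde W$.

Let $\rho_S^{[m]}$ be $\rho_S$ averaged over the grid cubes of side $1/m$, and put $\delta_m=\max_S\|\rho_S-\rho_S^{[m]}\|_1$. Then $\delta_m\to0$. Put $\bar h=[h]_m$, take a second tag pair $(\zeta,\widetilde\zeta)$, and let $\Pi$ be the law of
$$\Big(I,\ \frac{\bar h(W,\xi)+\zeta}{m},\ \frac{\bar h(\widetilde W,\widetilde\xi)+\widetilde\zeta}{m}\Big).\tag{5}$$
Substituting $[E]_m$ and $[\widetilde E]_m$ for the two values of $\bar h$ gives the paired law with densities $\rho_S^{[m]}$. So $\Pi$ is within $d_m+\delta_m$ of $P_\theta$ in total variation. It remains to show that $\mathbb E_\Pi\varphi\le\sup_{F'}\mathbb E_{F'}\varphi$.

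Fix $\eta>0$. A finite-valued Borel function is a limit in measure of functions constant on dyadic cubes. At a cost of $\eta$ in $\mathbb E_\Pi\varphi$, we may therefore assume that $\bar h(w,\xi)$ depends on $w$ only through $[w]_L$, for all large powers of two $L$.

Consider $N$ independent copies of $(I,W,\widetilde W)$. The *fresh values* of coordinate $j$ are its $N$ pre-intervention values and its post-intervention values in the pairs that target $j$. They are almost surely distinct. Choose $L$ and closed intervals $C_l\subset(l/L,(l+1)/L)$ so that the following event $\mathcal G$ has probability at least $1-\eta$: for every $j$, the fresh values lie in pairwise different intervals $C_l$.

Independently, draw a table of independent uniform variables $\Xi_{j,l},U_{j,l}$, for $j\in V$ and $0\le l<L$. On the box $C_{l_1}\times\dots\times C_{l_n}$ define
$$\psi(w)_j=\frac1m\Big(\bar h_j\big(w,(\Xi_{i,l_i})_{i\in V}\big)+\operatorname{frac}(U_{j,l_j}+\varepsilon w_j)\Big).\tag{6}$$
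Condition on a latent sample in $\mathcal G$. Each fresh value uses its own table entries, so it receives an independent uniform tag and an independent uniform fractional part. A reused value receives the same two numbers again. The image of the sample under $\psi$ thus has exactly the conditional law prescribed by (5).

For small $\varepsilon>0$, the table has the following property with probability at least $1-\eta$: for each $j$, the intervals $[U_{j,l},U_{j,l}+\varepsilon]$ are disjoint subsets of $(0,1)$. For such a table, $\psi$ has the form $w\mapsto(\varepsilon/m)w+\text{const}$ on each box. Different boxes have disjoint images, because the fractional part of $m\psi(w)_j$ determines $l_j$.

By Lemma A.1, $\psi$ then extends to a diffeomorphism of $\Omega$. Given such a table, the expectation of $\varphi\,1_{\mathcal G}$ on the transformed sample is therefore at most $\sup_{F'}\mathbb E_{F'}\varphi$. Averaging over tables gives $\mathbb E_\Pi\varphi\le\sup_{F'}\mathbb E_{F'}\varphi+3\eta$. Let $\eta\to0$. □

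**Theorem 3.2 (Testing dichotomy).** *Let $\mathcal N$ be invariant. A model $\theta$ is indistinguishable from $\mathcal N$ if and only if $\theta\in\overline{\mathcal N}$. For each $\alpha\in(0,1)$, there is one sequence of tests with level $\alpha$ on $\mathcal N$ whose type II error decays exponentially at every $\theta\notin\overline{\mathcal N}$.*

*Proof.* Suppose $P_{F_r}\to P_\theta$ with $F_r\in\mathcal N$. Use the readouts $h_r=\Gamma_\theta^{-1}\circ\Gamma_{F_r}$, which ignore the tags. Grid boundaries are null under $\theta$, so $d_m(h_rF_r,\theta)\to0$ for each $m$. Apply Lemma 3.1, let $r\to\infty$, and then let $m\to\infty$.

For the remaining assertions, choose continuous $[0,1]$-valued functions $\phi_l$ such that
$$D(P,P')=\sum_{l\ge1}2^{-l}|P\phi_l-P'\phi_l|$$
metrizes weak convergence. The empirical law $\widehat P$ of $N$ draws from $P$ satisfies $\mathbb ED(\widehat P,P)\le1/(2\sqrt N)$. By the bounded differences inequality, $D(\widehat P,P)$ exceeds this bound by $x$ with probability at most $e^{-2Nx^2}$. Reject when
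$$\inf_{F\in\mathcal N}D(\widehat P,P_F)>\frac{1+\sqrt{2\log(1/\alpha)}}{2\sqrt N}.$$
This test has level $\alpha$. Its type II error is exponentially small whenever $\inf_FD(P_\theta,P_F)>0$. □

Paired laws are supported on submanifolds, so a measurable test can check exact equalities that weak convergence ignores. Construction (6) reproduces those equalities as well.

## 4 First obstruction: strong interventions flatten every model

Let $F_M$ be the flat model with standard Gaussian variables in which regime $S_\tau$ resets its targets to $N(\tau M,1)$. Define the *label* of a latent value $z$ as the element of $\{0,\dots,k\}$ nearest to $z/M$. Let $Q_{\tau\sigma}$ be the probability that a draw from $N(\tau M,1)$ has label $\sigma$. Then
$$Q_{\tau\tau}\ge1-2\Phi(-M/2)\ge1-e^{-M^2/8}.\tag{7}$$

**Theorem 4.1 (Universal flattening).** *For every design, every model $\theta$ and every test on $N$ observations,*
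$$\mathbb E_\theta\varphi\le\sup_{F\in\mathcal O(F_M)}\mathbb E_F\varphi+2nNe^{-M^2/8}.$$
*Hence every model is indistinguishable from the flat Gaussian models and lies in their closure.*

*Proof.* Define a readout along a topological order of the graph of $\theta$. Let $\sigma$ be the label of $\Phi^{-1}(w_j)$. If $\sigma\ge1$ and $j\in S_\sigma$, let $h_j$ be the $\xi_j$-quantile of the density $\rho_{S_\sigma,j}$, with the outputs already computed as its ancestor arguments. Otherwise let $h_j=\xi_j$.

In regime $S_\tau$, suppose we used label $0$ for every observational value and label $\tau$ for every reset value. By (1), the output would have exactly the law of $(E,\widetilde E)$. A pair contains at most $2n$ fresh values, so (7) gives $d_m(hF_M,\theta)\le2ne^{-M^2/8}$ for all $m$. Lemma 3.1 gives the inequality. Letting $M\to\infty$ and applying Theorem 3.2 gives the last assertion. □

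Root flattening absorbs the observational mechanisms into the mixing map. Here the map also detects which variables were reset, so it can absorb the intervened mechanisms too.

**Corollary 4.2 (No graph can be excluded).** *Fix any design and sample size.*

1. *If a confidence set for the graph has coverage $1-\alpha$ over all faithful linear-Gaussian models with diffeomorphic mixing, then under every model it contains each given DAG with probability at least $1-\alpha$.*
2. *Suppose a procedure returns a graph or abstains, and on that class returns a graph not isomorphic to the true one with probability at most $\alpha$. Then under every model it abstains with probability at least $1-2\alpha$.*

*Proof.* Let $\mathcal L_H$ be the class of those models with graph $H$. Almost every choice of edge weights is faithful. Letting such weights tend to zero shows that $\mathcal O(F_M)\subseteq\overline{\mathcal L_H}$ for all $M$. By Theorems 4.1 and 3.2, every model is indistinguishable from $\mathcal L_H$.

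For the first claim, use the test that rejects when the set omits $H$. For the second, reject when a graph not isomorphic to $H$ is returned, and add the bounds for two nonisomorphic choices of $H$. □

## 5 An inequality valid for every mixing map

Theorem 4.1 uses resets that barely overlap the observational law. We now show that data can force any flat explanation to have small overlap.

A *feature* is a Borel map from $\mathbb R^n$ to a finite set. Call $A\subseteq V$ *separable* if the targets disjoint from $A$ cover $V\setminus A$. For a feature $b$, put
$$\Delta_A(b)=\sum_{R\in\mathcal I:\ R\cap A=\varnothing}\mathbb P_R\big(b(X)\ne b(\widetilde X)\big).$$

**Lemma 5.1 (Stable features).** *Consider a model with noise $W$, and let $A$ be separable. For each feature $b$ there is a function $\beta$ with $\mathbb P(b(X)\ne\beta(W_A))\le2\Delta_A(b)$.*

*Proof.* Regard $b$ as a function of the noise, and let $W'$ be an independent copy of $W$. For $D\subseteq R\in\mathcal I$, let $W^D$ be $W$ with its coordinates in $D$ taken from $W'$.

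In regime $R$, the conditional law of $\widetilde W$ depends only on $W_{R^c}$. So $(W^D,\widetilde W)$ has the same law as $(W,\widetilde W)$, and
$$\mathbb P\big(b(W)\ne b(W^D)\big)\le2\,\mathbb P_R\big(b(X)\ne b(\widetilde X)\big).$$
Partition $V\setminus A$ into sets $D_R\subseteq R$, indexed by the targets disjoint from $A$, and replace these blocks one at a time. Every intermediate vector is uniform. Hence $b(W)\ne b(W_A,W'_{A^c})$ with probability at most $2\Delta_A(b)$. Fix a value of $W'$ for which the conditional probability obeys the same bound. □

**Proposition 5.2 (Overlap inequality).** *Let $A$ be a separable subset of a target $S$, and let $a,b$ be features. In every model with $p=\min_x\mathbb P(a(X)=x)>0$,*
$$\Lambda_S(t)\le\sum_y\min\Big\{t\,\mathbb P(b(X)=y),\ \min_x\mathbb P_S\big(b(\widetilde X)=y\mid a(X)=x\big)\Big\}+\frac{2t\,\Delta_A(b)}{p}.\tag{8}$$

*Proof.* Work in noise coordinates and take $\beta$ from Lemma 5.1. The sets $B_y=\{w:\beta(w_A)=y\ne b(w)\}$ have total volume at most $2\Delta_A(b)$. Put
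$$\lambda_y=\int 1\{\beta(u_A)=y\}\min\{t,\kappa_S(u)\}\,du.$$
Then $\sum_y\lambda_y=\Lambda_S(t)$. Bounding the minimum by $t$ gives
$$\lambda_y\le t\,\mathbb P(b(X)=y)+t|B_y|.$$
For each $x$,
$$\mathbb P(a(X)=x)\,\lambda_y=\iint1\{a(w)=x,\ \beta(u_A)=y\}\min\{t,\kappa_S(u)\}\,du\,dw.$$
Where $b(u,w_{S^c})=y$, bound the minimum by $\rho_S(u\mid w_{S^c})$. At the other contributing points $(u,w_{S^c})\in B_y$, and we bound it by $t$. This gives
$$\lambda_y\le\mathbb P_S\big(b(\widetilde X)=y\mid a(X)=x\big)+t|B_y|/p.$$
Take the smallest of these bounds and sum over $y$. □

The right side of (8) involves finitely many observable probabilities. The proof uses no property of the mixing map beyond measurability. The features may be learned by any method on a separate sample.

**Example 5.3 (The Gaussian chain).** Let $Z_2=Z_1+B$ with $Z_1,B$ independent standard Gaussians. Take $S_1=\{1\}$ and $S_2=\{2\}$, with resets $N(1,1)$. The feature $b=1\{Z_2-Z_1>1\}$ has $\Delta_{\{2\}}(b)=0$. With $a=1\{Z_1>0\}$ and $A=S=\{2\}$, the right side of (8) is at most $\frac14+\frac14$ for all $t$. By (4), these two bits separate the chain from every $\mathcal F_K$.

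For $M\ge1$, let $a$ instead record whether $Z_1$ is below $-2M$, above $2M$, or in between. Then $p=\Phi(-2M)$, and at $t=1$ the right side of (8) is at most $2\Phi(-2M)\le\Phi(-M)$. On $\mathcal O(F_M)$ it is at least $\Lambda_{\{2\}}^{F_M}(1)=2\Phi(-M)$.

Changing the joint probabilities of the regime and features by $\varepsilon\ll p$ changes the right side by $O(\varepsilon/p)$. So every member of $\mathcal O(F_M)$ differs from the chain, in one of these probabilities, by at least a constant times $\Phi(-M)\Phi(-2M)$. Hoeffding's inequality and Theorem 4.1 now show that separating the chain from $\mathcal O(F_M)$ with both errors at most $1/3$ takes $e^{\Theta(M^2)}$ pairs.

## 6 The exact flattening criterion

When the targets partition $V$, the inequalities (8) capture every obstruction to flattening. The complete atomic design is the main example.

**Theorem 6.1 (Closure of flat classes).** *Suppose the targets partition $V$. Let $\mathcal N$ be any invariant class of flat models, and let $\theta$ be any model. The following are equivalent.*

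1. *$\theta$ is indistinguishable from $\mathcal N$.*
2. *$\theta\in\overline{\mathcal N}$.*
3. *There are $F_r\in\mathcal N$ with $\limsup_r\Lambda_S^{F_r}(t)\le\Lambda_S^\theta(t)$ for all $S\in\mathcal I$ and $t\ge0$.*

*In particular, for a single flat model $F$,*
$$\theta\in\overline{\mathcal O(F)}\iff\Lambda_S^F\le\Lambda_S^\theta\ \text{ for every target }S.$$

We use the quantitative form of Blackwell's comparison theorem for two-point experiments, due to Torgersen [15]. Let $(\mu,\nu)$ and $(\mu',\nu')$ be pairs of probability measures on standard Borel spaces. Write $\|t\mu\wedge\nu\|$ for the mass of the largest measure below both $t\mu$ and $\nu$. If
$$\|t\mu\wedge\nu\|\le\|t\mu'\wedge\nu'\|+\eta(1+t)\qquad\text{for all }t\ge0,\tag{9}$$
then a single Markov kernel sends $\mu$ and $\nu$ to within total variation distance $\eta$ of $\mu'$ and $\nu'$, respectively.

*Proof of Theorem 6.1.* Conditions 1 and 2 are equivalent by Theorem 3.2.

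*2 implies 3.* Let $P_{F_r}\to P_\theta$ and fix a target $S$, which is separable. Use $\Gamma_\theta^{-1}$ to define the features $a=[E_{S^c}]_m$ and $b=[E_S]_m$ on the observation space. Their discontinuity sets are null under $\theta$, so the right side of (8) under $F_r$ converges to its value under $\theta$. Under $\theta$ we have $\Delta_S(b)=0$. Thus
$$\limsup_r\Lambda_S^{F_r}(t)\le\int\min\Big\{t,\ \inf_v\rho_S^{[m]}(u\mid v)\Big\}\,du.$$
By continuity, $\rho_S^{[m]}(u\mid v)\to\rho_S(u\mid v)$ at every point. Hence $\limsup_m\inf_v\rho_S^{[m]}(u\mid v)\le\kappa_S(u)$. The integrands are bounded by $t$, so the reverse Fatou lemma gives condition 3.

*3 implies 1.* Profiles are bounded and uniformly Lipschitz, so
$$\eta_r=\max_S\sup_{t\ge0}\frac{\big(\Lambda_S^{F_r}(t)-\Lambda_S^\theta(t)\big)_+}{1+t}\longrightarrow0.$$
Let $\rho_S$ and $\kappa_S$ refer to $\theta$, and put $c_S=\int\kappa_S$. On $(0,1)^S\cup\{*\}$ define
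$$\mu_S'=du,\qquad\nu_S'=\kappa_S(u)\,du+(1-c_S)\delta_*.$$
Then $\|t\mu_S'\wedge\nu_S'\|=\Lambda_S^\theta(t)$. Apply (9) to the observational and reset laws of the noise block $W_S$ of $F_r$. We obtain a kernel $\mathsf K_S$ sending them to within $\eta_r$ of $\mu_S'$ and $\nu_S'$.

Split the tags of each block into two independent uniform variables. Use the first to draw $Y_S\sim\mathsf K_S(w_S,\cdot)$. Define a readout as follows.

- If no $Y_S$ equals $*$, output $(Y_S)_{S\in\mathcal I}$.
- If exactly one $Y_S$ equals $*$ and $c_S<1$, output the other blocks unchanged, and call them $v$. Use the second uniform variable to draw block $S$ from the density $(\rho_S(\cdot\mid v)-\kappa_S)/(1-c_S)$.
- Otherwise, output a fixed point of $\Omega$.

Consider regime $S$. Since $F_r$ is flat, the $k$ variables $Y_R$ and the post-intervention variable $\widetilde Y_S$ are independent. Also $\widetilde Y_R=Y_R$ for $R\ne S$.

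If these $k+1$ variables had exactly the laws $\mu_R'$ and $\nu_S'$, the first output would be uniform. The second would agree with it off $S$, and on $S$ would have conditional density
$$\kappa_S+(\rho_S(\cdot\mid v)-\kappa_S)=\rho_S(\cdot\mid v).$$
This is the noise pair of $\theta$. Therefore $d_m(hF_r,\theta)\le(k+1)\eta_r$ for all $m$, and Lemma 3.1 gives condition 1. □

**Corollary 6.2 (Sharp overlap threshold).** *Suppose the targets partition $V$.*

1. *For $0<\delta\le1$, let $\mathcal N_\delta$ be the flat models whose post-intervention laws are all within total variation distance $1-\delta$ of the observational law. Then $\theta$ is indistinguishable from $\mathcal N_\delta$ if and only if*
$$\delta\le\min_{S\in\mathcal I}\int\min\Big\{1,\ \inf_v\rho_S(u\mid v)\Big\}\,du.$$
2. *If an edge of $\theta$ joins two different targets, then $\theta\notin\overline{\mathcal F_K}$ for every finite $K$.*
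3. *If moreover $\theta$ is linear-Gaussian with Gaussian resets, then $\theta\notin\overline{\mathcal N_\delta}$ for every $\delta>0$.*

*Proof.* (1) Necessity is Theorem 6.1 at $t=1$. For sufficiency, choose one variable in each target. Give it the observational law $\delta N(0,1)+(1-\delta)N(-r,1)$ and the reset law $\delta N(0,1)+(1-\delta)N(r,1)$. Let all other observational and reset laws be $N(0,1)$. These flat models lie in $\mathcal N_\delta$, and their profiles tend to $\delta\min\{t,1\}$. Since $\min\{t,\kappa\}\ge\min\{t,1\}\min\{1,\kappa\}$, this limit is at most $\Lambda_S^\theta(t)$.

(2) Suppose $\theta\in\overline{\mathcal F_K}$. Theorem 6.1 and (4), with $t\to\infty$, give $\int\kappa_S=1$ for all $S$. Hence $\rho_S(u\mid v)$ does not depend on $v$.

The factors $\rho_{S,i}$ are the successive conditional densities of $\rho_S$ in a topological order, so they do not depend on $v$ either. Integrating (1) in $e_i$ shows the same for $s_i$, $i\in S$. Thus $Z_S$ is an invertible triangular function of $E_S$, and each $E_i$ with $i\in S$ is a function of $Z_S$. But $E_i=f_i(Z_{\mathrm{pa}(i)},\cdot)^{-1}(Z_i)$ depends on every parent of $i$. So no edge enters $S$.

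(3) Let an edge enter $S$. In Gaussian noise coordinates, the reset block is conditionally Gaussian, with fixed covariance and a mean affine in the other noises. The argument for (2) shows that the mean is not constant. The infimum of these densities is therefore zero, so $\kappa_S=0$. Apply (1). □

## 7 Second obstruction: an idle variable

We now allow arbitrary designs. Call a vertex *idle* if it belongs to no target other than $V$. Call a model *regular* if every $\rho_S$ extends to a smooth positive function on a neighbourhood of $[0,1]^n$.

Every DAG carries regular models. For example, take standard Gaussian resets and
$$Z_i=\Phi^{-1}(T_i),\qquad T_i=E_i+\frac{E_i(1-E_i)}{n}\sum_{j\in\mathrm{pa}(i)}T_j.\tag{10}$$
The factors in (1) are then the polynomials $\partial T_i/\partial E_i$, which are at least $1/n$ on the closed cube.

**Theorem 7.1 (Design dichotomy).**

1. *If the design has an idle vertex, every regular model is indistinguishable from the single orbit $\mathcal O(F_M)$ for all sufficiently large $M$. In particular, it lies in $\overline{\mathcal F_K}$ for some finite $K$.*
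2. *If the design has no idle vertex, some regular model with one edge lies outside $\overline{\mathcal F_K}$ for every finite $K$.*

In the first part, $M$ depends on the model but not on the sample size.

*Proof.* (1) Let $o$ be idle. On $[0,1]^V\times\prod_\tau[0,1]^{S_\tau}$ consider the smooth positive density
$$D(e,u^1,\dots,u^k)=\prod_{\tau=1}^k\rho_{S_\tau}(u^\tau\mid e_{S_\tau^c}).$$
Its $(e,u^\tau)$-marginal is the law of $(E,\widetilde E_{S_\tau})$ in regime $S_\tau$. By Lemma B.1,
$$D=\sum_J\omega_J\prod_{j\in V}p_{J,j}^0(e_j)\prod_{\tau=1}^k\prod_{j\in S_\tau}p_{J,j}^\tau(u_j^\tau).\tag{11}$$
Here $(\omega_J)$ is a countable probability vector, and all factors are densities with values in one interval $[1/C,C]$. Put $p_{J,j}^\tau=1$ when $\tau\ge1$ and $j\notin S_\tau$.

The stochastic matrix $Q$ of Section 4 tends to the identity as $M\to\infty$. For large $M$, the functions
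$$\widehat p_{J,j}^{\,\sigma}=\sum_{\tau=0}^k(Q^{-1})_{\sigma\tau}\,p_{J,j}^\tau$$
are therefore positive, simultaneously for all $J$ and $j$. They integrate to one, because the rows of $Q^{-1}$ sum to one. They also satisfy
$$\sum_\sigma Q_{\tau\sigma}\,\widehat p_{J,j}^{\,\sigma}=p_{J,j}^\tau.\tag{12}$$

Define a readout of $F_M$. Split the tag $\xi_o$ into an index $J\sim\omega$ and an independent uniform variable, which replaces it as the tag of $o$. For each $j$, use the tag of $j$ to draw $h_j$ from $\widehat p_{J,j}^{\,\sigma}$, where $\sigma$ is the label of $\Phi^{-1}(w_j)$.

If $S_\tau\ne V$, then $o\notin S_\tau$, so both states use the same $J$. Given $J$, the outputs at fresh values are independent. By (12), their densities are $p_{J,j}^0$ before the intervention and $p_{J,j}^\tau$ after it. Outputs at non-targets are unchanged. By (11), the pair has exactly the law of $(E,\widetilde E)$.

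If $S_\tau=V$, the two outputs are independent. Their densities are the $e$- and $u^\tau$-marginals of $D$, namely $1$ and $\rho_V$, which is again the required law. So $d_m(hF_M,\theta)=0$ for all $m$, and Lemma 3.1 applies. The model $F_M$ has finite strength.

(2) Let $c(l)$ be the set of targets containing $l$. If some $c(l)$ were contained in all the others, then $l$ would be idle. So there are two distinct inclusion-minimal sets $c(i)$ and $c(j)$. Choose $S\in c(i)\setminus c(j)$, and put $A=\{l:c(l)=c(i)\}\subseteq S$.

For $l\notin A$, minimality gives a target in $c(l)\setminus c(i)$. That target contains $l$ and misses $A$. Hence $A$ is separable.

Let $\theta$ have standard Gaussian resets, $Z_l=\Phi^{-1}(E_l)$ for $l\ne i$, and
$$Z_i=\Phi^{-1}\Big(\int_0^{E_i}\big[1+(E_j-\tfrac12)(u-\tfrac12)\big]\,du\Big).$$
This model is regular and has the single edge $j\to i$. Take $a=1\{E_j>\frac12\}$ and $b=1\{E_i>\frac12\}$. Then $\Delta_A(b)=0$, and for both values of $y$ the smallest conditional probability in (8) is $15/32$.

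If $\theta\in\overline{\mathcal F_K}$, passing to the limit in (8) and using (4) gives $1-(K+1)/\log t\le15/16$ for all $t>1$. This is false. □

**Remark 7.2 (Chain plus isolate).** Take the chain $1\to2$ from (10), with targets $\{1\}$ and $\{2\}$. By Corollary 6.2, it can be distinguished from every $\mathcal F_K$. Now add an isolated third variable that is never targeted. The resulting model is indistinguishable from one flat Gaussian orbit. The flat rival stores the common cause $J$ in the fine-scale structure of the third coordinate.

## 8 A repair and its boundaries

### 8.1 Certifying the causal order

With all atomic targets, a bound on strength certifies the direction of causation as well as its presence.

**Proposition 8.1.** *Let $\mathcal I=\{\{1\},\dots,\{n\}\}$. Let $\mathcal M_{H,K}$ be the class of models with graph $H$ and strength at most $K$. If $\theta\in\overline{\mathcal M_{H,K}}$, every ancestral relation of $\theta$ holds in $H$.*

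*Proof.* By transitivity, it suffices to treat an edge $j\to i$ of $\theta$ that is the only directed path from $j$ to $i$. For such an edge $s_i$ depends on $e_j$, and hence so does $\rho_{\{i\}}$.

Suppose $j$ is not an ancestor of $i$ in $H$, and let $F_r\in\mathcal M_{H,K}$ converge to $\theta$. In regime $\{i\}$ of $F_r$, equation (1) makes $\widetilde W_j$ independent of the other coordinates of $\widetilde W$.

Fix $m$, and define the features $b_l=[E_l]_m$ through $\Gamma_\theta^{-1}$. Under $F_r$, each $\Delta_{\{l\}}(b_l)$ tends to zero. By Lemma 5.1, there are functions $\beta_{r,l}$ with $b_l(\Gamma_{F_r}(w))=\beta_{r,l}(w_l)$ for all $l$, outside a set $B_r$ with $|B_r|\to0$. By (2),
$$\mathbb P_{\{i\}}(\widetilde W\in B_r)\le t|B_r|+\frac{K+1}{\log t}\qquad\text{for all }t>1,$$
so this probability tends to zero.

Passing to the limit, $[\widetilde E_j]_m$ is independent of $([\widetilde E_l]_m)_{l\ne j}$ in regime $\{i\}$ of $\theta$. This holds for all $m$, and $\widetilde E_j$ is uniform. So $\rho_{\{i\}}$ does not depend on $e_j$, a contradiction. □

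Suppose the true strength is at most $K$. Test each nonempty class $\mathcal M_{H,K}$ as in Theorem 3.2, and report the ancestral relations common to all unrejected graphs. At every sample size, only true relations are reported with probability at least $1-\alpha$. The probability of missing a true relation decays exponentially. No bound on the mixing map is needed.

### 8.2 What remains open

The exact criterion is proved for partition designs. For overlapping targets we have the necessary inequalities (8) and Theorem 7.1, but no complete description of the closure. The positive results use recorded regimes, and we make no claim that the test of Theorem 3.2 is computationally efficient.

The diffeomorphisms in Lemma 3.1 have no uniform derivative bound. A hypothesis class that imposes one is not invariant and falls outside our negative results.

## 9 Relation to prior work

The closest work is Kishan [9], which proves exact flattening for root targets and proposes the orbit as the identifiable object. Our results describe closures of those orbits when non-roots are targeted. They are compatible with the population theorems of Brehmer et al. [2] and Cao et al. [6].

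Finite-sample guarantees are known for linear mixing [10] and for an affine–probit family [6]. The procedure of [6] returns the true graph or abstains, with high probability. Corollary 4.2 shows that no useful procedure of that kind exists for general diffeomorphic mixing. Proposition 8.1 recovers a guarantee for ancestral relations by bounding the interventions instead.

Weak topology as a criterion for testability goes back to Dembo and Peres [7] and Genin and Kelly [8], and the test in Theorem 3.2 is standard. Boeken et al. [1] give general topological criteria for tests with open decision regions. Lemma 3.1 is what extends the impossibility to all measurable tests in our singular setting.

The form of that impossibility, and the idea of hiding information at fine scales, follow Shah and Peters' theorem on conditional independence [14]. Approximation of maps by diffeomorphisms is classical [3]. Buchholz et al. [4] and Buchholz and Schölkopf [5] observe that approximation can undermine identifiability results for restricted mixing classes. P. Li [12] obtains closure and no-power statements for missing edges in confounded linear-Gaussian models.

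Inequality (8) is in the spirit of Bell's inequality and Pearl's instrumental inequality [13]. The decomposition $\rho=\kappa+(\rho-\kappa)$ is Doeblin's splitting, and the comparison theorem (9) is Torgersen's [15]. Inverting $Q$ in (12) is the usual correction for randomized response.

## 10 Conclusion

Intervening on non-roots can move a paired law off every flat orbit, but never out of the closure of the flat models. Certifying a latent edge from finite data therefore needs an assumption beyond those that give identifiability.

A bound on intervention strength can serve as that assumption with the mixing left free, provided no variable is idle. When the targets partition the variables, the overlap profile determines exactly which flat hypotheses can be refuted.

## A Extending maps between boxes

The following special case of the disc theorem is included for completeness.

**Lemma A.1.** *Let $n\ge2$ and $\lambda>0$. Suppose finitely many maps $\psi_a(w)=\lambda w+c_a$ send disjoint closed boxes $B_a\subset\Omega$ onto disjoint boxes $B_a'\subset\Omega$. Then some smooth diffeomorphism of $\Omega$ agrees with each $\psi_a$ on $B_a$.*

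*Proof.* Let $x_a$ and $x_a'$ be the centres. Take a compactly supported vector field equal to $x_a-w$ on each $B_a$. Its flow shrinks every $B_a$ about its centre by any chosen factor $r<\min\{1,\lambda\}$. In the same way, shrink every $B_a'$ by the factor $r/\lambda$. Corresponding shrunken boxes are translates of one another.

Since $n\ge2$, the space of ordered configurations of distinct points in $\Omega$ is path connected. Choose smooth paths $x_a(\tau)$ from $x_a$ to $x_a'$ that are distinct at each time. For some $\epsilon>0$, they stay at distance at least $4\epsilon$ from each other and from $\partial\Omega$.

Let $\chi$ be a cutoff equal to $1$ on the ball of radius $\epsilon$ and supported in the ball of radius $2\epsilon$. The flow of $\sum_a\chi(w-x_a(\tau))\,\dot x_a(\tau)$ translates the $\epsilon$-ball about $x_a$ to the one about $x_a'$. Choose $r$ so that the shrunken boxes fit in these balls. Compose the first shrinking, this flow, and the inverse of the second shrinking. □

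## B Mixtures of bounded product densities

**Lemma B.1.** *Let $D$ be a probability density on $[0,1]^d$ that is smooth and positive on a neighbourhood of the cube. For some finite $C$, it is a countable mixture of products of univariate densities with values in $[1/C,C]$.*

*Proof.* For a function $f$ on the cube, let $\|f\|_*$ be the infimum of $\sum_l|a_l|$ over expansions
$$f(x)=\sum_la_l\prod_{i=1}^d\phi_{l,i}(x_i)$$
with $\phi_{l,i}$ continuous and $|\phi_{l,i}|\le\frac12$. For smooth $f$ on $\mathbb R^d$, we have $\|f\|_*\le C_d\|f\|_{C^{d+1}(\mathbb R^d)}$. To see this, multiply by a fixed cutoff equal to $1$ on the cube and expand in sines and cosines on a larger torus. The coefficients at frequency $m$ are $O(|m|^{-d-1})$, hence summable.

Choose $0<c<\min D$, and extend $D-c$ to a nonnegative, compactly supported smooth function $f$. Convolve $f$ with a narrow isotropic Gaussian and replace the integral by a fine Riemann sum. Both approximations converge in $C^{d+1}(\mathbb R^d)$. We obtain a finite positive combination $B$ of product Gaussians with $\|f-B\|_*<c$.

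Expand $f-B$ as above, with $\sum_l|a_l|<c$. On the cube,
$$D=B+\Big(c-\sum_l|a_l|\Big)+\sum_l|a_l|\Big(1+\operatorname{sgn}(a_l)\prod_i\phi_{l,i}\Big).$$
The last bracket is the average of $\prod_i(1+\sigma_i\phi_{l,i})$ over sign vectors with $\prod_i\sigma_i=\operatorname{sgn}(a_l)$. These factors lie in $[\frac12,\frac32]$. The finitely many Gaussian factors are also bounded above and away from zero on $[0,1]$. Normalizing every factor gives the mixture. □
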